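# Depth and the Curse of Memory: Sharp Rates and a Strict Hierarchy for Stacked Linear Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how depth changes the cost of long memory in networks made of linear or diagonally gated recurrences, with nonlinear maps between the layers. The targets are sequences of linear functionals whose kernels decay like $s^{-1-\omega}$. When both targets and networks may depend on time, the minimax error at depth $D$ and state dimension $m$ is $m^{-\min\{D\omega,\,\omega+1/2\}}$, up to logarithmic factors. In the long-memory limit $\omega\to0$, accuracy $\epsilon$ costs exactly $\epsilon^{-(1+o(1))/(D\omega)}$ states. The curse of memory therefore persists at every fixed depth, with its exponent divided by the depth. We also separate each depth from the next. For every $D$ there is a time-invariant linear filter of length $N$ that needs nearly $N^{1/(2D)}$ states with $D$ linear recurrent layers, but only polylogarithmically many with $D+1$. This lower bound allows arbitrary continuous nonlinearities and infinite precision.

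## 1 Introduction

A recurrent model must carry everything it will later need in a state of fixed dimension. Li, Han, E and Li (2021) asked how large this state must be when the target remembers its input for a long time. For a linear functional whose kernel decays like $s^{-1-\omega}$, they showed that a linear recurrent neural network (RNN) reaches accuracy $\epsilon$ with about $\epsilon^{-1/\omega}$ neurons. They called the exponential growth in $1/\omega$ the *curse of memory*, and left a lower bound for future work.

Linear recurrences have since become the basic component of deep state-space models (Gu et al., 2022; Orvieto et al., 2023; Gu & Dao, 2023). These models stack many recurrences and place nonlinear maps between them. The question relevant to them is whether stacking removes the curse.

There are reasons to expect that it does nothing. The target is linear, and without nonlinearities $D$ layers of width $m$ are no stronger than one layer of width $Dm$ (Bao et al., 2025). We show that depth nevertheless controls the cost of memory, according to an exact law.

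We prove two results.

1. **The approximation rate at every depth.** Each layer adds $\omega$ to the exponent of the rate, until the exponent reaches $\omega+1/2$. No continuous recurrence can exceed that value. Every fixed depth suffers from the curse of memory, while depth of order $\omega^{-1}\ln(2/\epsilon)$ removes it.
2. **An exponential separation between consecutive depths.** The separating targets are ordinary convolutions. The deeper network is stable and time-invariant, with ReLU nonlinearities. The shallower one may use any continuous, time-dependent nonlinearities.

## 2 Related Work

Earlier lower bounds related to the curse of memory are mostly conditional on stability. The inverse theorems of Li et al. (2022) and Wang et al. (2024) show that a target approximated in a uniformly stable way has exponentially decaying memory. Wang & Xue (2023) prove universality and exponential forgetting for stacks with layer-wise nonlinearities. We impose no stability margin and count states instead. The exact power law is cheap to approximate by exponential sums (Beylkin & Monzón, 2010), and Song (2026) finds its optimal state complexity in forecasting risk. A bound exponential in $1/\omega$ must therefore concern a class of kernels.

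On depth, the closest result is that of Zubić et al. (2026). They separate depth $D$ from depth $D+4$ on a function composition task. Their model has finite precision and allows dense input-dependent transitions. Our separation concerns input-independent transitions, but it has gap one, needs no precision bound, and uses a linear target. We share with their proof the observation that a block of inputs acts on a layer through a short affine summary. Heo et al. (2026) explain the benefit of depth through non-commuting dynamics. That obstruction is absent here, since one sufficiently wide layer computes any finite filter exactly.

Several ingredients are classical. Our general upper bound combines Kashin's (1977) phenomenon for Kolmogorov widths with the merging scheme of Bentley & Saxe (1980). Layers with increasing time scales go back to El Hihi & Bengio (1995). That nonlinearity can help in a linear problem with bounded signals is known in control (Stoorvogel, 1995). Tensor-structured kernels appear in the theory of dilated convolutions (Jiang et al., 2021).

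Our topological lemma builds on Kane's (2015) construction of designs on path-connected spaces. Its normalization is modelled on optimal designs (Kiefer & Wolfowitz, 1960) and on row reweighting (Cohen et al., 2015).

## 3 Problem Formulation

We work in discrete time. An input is a sequence $x=(x_t)$ with $|x_t|\le1$, and $x_t=0$ for $t\le0$. A target is a sequence of causal linear functionals
$$H_t(x)=\sum_{s\ge0}\rho_t(s)\,x_{t-s},\qquad t\ge1 .$$
It is *time-homogeneous* if $\rho_t$ does not depend on $t$. As in Li et al. (2021), the error of a model $\hat H$ is
$$\|H-\hat H\|=\sup_t\sup_x|H_t(x)-\hat H_t(x)| .$$

**Definition 3.1.** For $0<\omega\le1$, the class $\mathcal C_\omega$ consists of the targets with $|\rho_t(s)|\le\omega(s+1)^{-1-\omega}$ for all $t$ and $s$.

With this normalization, the lags $s\ge T$ contribute at most $T^{-\omega}$.

**Deep recurrent networks.** A network of depth $D$ and width $m$ has states $h^1_t,\dots,h^D_t\in\mathbb R^m$, all zero at $t=0$. Layer $\ell$ sees $\xi^\ell_t=(x_t,h^1_t,\dots,h^{\ell-1}_t)$ and has one of two forms:
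$$
\begin{aligned}
\text{linear:}\quad &h^\ell_t=W_\ell h^\ell_{t-1}+\phi_\ell(t,\xi^\ell_t),\\
\text{gated:}\quad &h^\ell_t=a_\ell(t,\xi^\ell_t)\odot h^\ell_{t-1}+\phi_\ell(t,\xi^\ell_t),\qquad a_\ell\in[-1,1]^m .
\end{aligned}
$$
The output is $\hat H_t(x)=g(t,h^1_t,\dots,h^D_t)$. The matrices $W_\ell$ are arbitrary. For each $t$, the maps $\phi_\ell$, $a_\ell$ and $g$ are arbitrary continuous functions.

Linear layers cover the recurrences of S4 and the linear recurrent unit, and gated layers cover that of Mamba. Dependence on $t$ covers any positional encoding. The width counts recurrent states only, and the size of the feed-forward maps is unrestricted.

**Definition 3.2.** A network is *$\Lambda$-regular* if, in the supremum norm, $\|W_\ell^j\|\le\Lambda$ for all $j\ge0$, $|\phi_\ell|\le\Lambda$, and $\phi_\ell,a_\ell,g$ are $\Lambda$-Lipschitz for each $t$. We set
$$\mathcal E_D(m,\omega,\Lambda)=\sup_{H\in\mathcal C_\omega}\ \inf_{\hat H}\|H-\hat H\|,$$
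where $\hat H$ ranges over the $\Lambda$-regular networks of depth $D$ and width $m$.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters.

## 4 Approximation Rates

The first result gives the rate at every depth. The upper bounds of this section are proved in Appendix A, and the lower bounds in Appendices B and C.

**Theorem 4.1 (Approximation rate at depth $D$).** There is an absolute constant $C_0\ge1$ with the following property. Let $\mu=\min\{D\omega,\ \omega+\tfrac12\}$. For all $m\ge2$ and $\Lambda\ge m^{C_0D}$,
$$c_{D,\omega}\,(m\ln\Lambda)^{-\mu}\ \le\ \mathcal E_D(m,\omega,\Lambda)\ \le\ C\,(D\ln m)^4\,m^{-\mu}.$$
The upper bound is attained with stable linear layers alone.

The regularity constant enters only through its logarithm. The rate is thus $m^{-\mu+o(1)}$ even for Lipschitz constants as large as $\exp(m^{o(1)})$.

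Gating does not improve the exponent. Depth improves it until $D$ reaches $1+1/(2\omega)$. From then on, stacked linear recurrences attain the best exponent available to any continuous recurrence, because the lower bound of order $m^{-\omega-1/2}$ uses only the total state dimension.

The construction explains the formula. A block of inputs can be compressed nonlinearly to $k$ numbers, while all its future effects are preserved to relative accuracy about $k^{-1/2}$. A layer stores $m/k$ such summaries, and the next nonlinearity compresses them again. So $D$ layers reach lags up to $m(m/k)^{D-1}$. The lower bound shows that no network can extend the reach by much more than a factor $m$ per layer.

**The curse of memory at depth $D$.** Li et al. (2021) fix the accuracy and let the memory grow. Let $m_D(\omega,\epsilon)$ be the least $m\ge2$ with $\mathcal E_D(m,\omega,m^{C_0D})\le\epsilon$.

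**Theorem 4.2 (Depth divides the exponent).** For every $D\ge1$ and $0<\epsilon<1$,
$$\lim_{\omega\to0^+}\ \omega\ln m_D(\omega,\epsilon)=\frac1D\ln\frac1\epsilon .$$
On the other hand, for $D=\lceil\omega^{-1}\log_2(2/\epsilon)\rceil$ we have $m_D(\omega,\epsilon)\le CD^4\epsilon^{-2}$.

At $D=1$ this gives the exponent in the original estimate $\epsilon^{-1/\omega}$. The growth in $1/\omega$ stays exponential at every fixed depth. It becomes polynomial once the depth is proportional to the logarithm of the relevant time horizon.

## 5 Separation of Consecutive Depths

Section 4 allows targets that vary in time, and its lower bounds assume some regularity. We now show that the effect of depth depends on neither feature. For individual targets, it can also be much larger than the minimax rate suggests.

Let $L\ge2$ and $N=L^D$. We write each lag as
$$s=qN+\sum_{\ell=1}^Ds_\ell L^{\ell-1},\qquad 0\le s_\ell<L. \tag{1}$$
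For $L$ a power of two, fix signs $f(0),\dots,f(L-1)\in\{\pm1\}$ with two properties.

- **(F1)** $\big|\sum_jf(j)e^{ij\theta}\big|^2\le CL\ln L$ for all real $\theta$.
- **(F2)** For each divisor $k$ of $L$, cut $f$ into consecutive pieces of length $k$. Any two different pieces have inner product at most $C\sqrt{k\ln L}$ in absolute value.

Random signs satisfy both with positive probability, by the Salem–Zygmund (1954) and Hoeffding inequalities.

**Theorem 5.1 (Strict depth hierarchy).** Let $H$ be the time-homogeneous target with kernel $\rho(s)=N^{-1}f(s_1)\cdots f(s_D)$ for $s<N$, and $\rho(s)=0$ for $s\ge N$. It has norm one.

**(a)** Every network with $D$ linear layers and width $m\le c_D\sqrt{L/\ln L}$ has error at least $1/2$. No regularity or stability is assumed.

**(b)** For every $0<\epsilon<1$, some network with $D+1$ linear layers and width at most $C_D\,\epsilon^{-34}(\ln L)^{2D+7}$ has error at most $\epsilon$. It does not depend on $t$, its matrices are stable, its maps $\phi_\ell$ are ReLU networks with one hidden layer, and its readout is linear.

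The proof is in Appendix D. The exponents in (b) are not optimized.

Counting cannot prove (a), because one real number can encode any finite binary history. We instead construct *paths* of inputs along which a layer's state at block boundaries barely moves, while the target changes by nearly its full range. These paths serve as the input alphabet for the next layer, so each layer accounts for only one factor $f$.

For (b), a short window suffices to identify the few pieces of $f$ that correlate with the signal. After thresholding, the next layer only has to delay a sparse signal, which takes few states. One extra layer supplies the first window, and each later layer then handles one factor.

**The curse of memory for time-homogeneous targets.** The proof of (a) also gives the following.

**Corollary 5.2.** For all $D$, $m$ and $\omega$, there is a time-homogeneous $H\in\mathcal C_\omega$ on which every network with $D$ linear layers and width $m$ has error at least
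$$\tfrac12\big(C_D\,m^2\ln(2m)\big)^{-D\omega}.$$
For $D=1$, the same bound holds for the continuous-time linear RNNs of Li et al. (2021), with a smooth kernel satisfying $|\rho^{(j)}(t)|\le C_j\,\omega(1+t)^{-1-\omega}$ for all $j\ge0$.

For fixed $\epsilon<1/2$, the required width is therefore exponential in $1/\omega$. This is the lower bound those authors asked for, in the worst case over kernels with the given decay, and it holds at every fixed depth.

## 6 Conclusion

For stacked linear recurrences, the curse of memory is a consequence of bounded depth. Depth $D$ replaces the required number of states by its $D$-th root. A single extra layer can save exponentially many states, even on a linear time-invariant target.

The exact exponent is proved for the class in which targets and networks may depend on time. For time-homogeneous targets, linear layers and $D\le1+1/(2\omega)$, our results place it between $D\omega$ and $2D\omega$, and we have not closed that gap. The results concern recurrent state rather than parameter count. They do not cover dense input-dependent transitions, and they do not address training.

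## Appendix A. Upper Bounds on the Approximation Rate

We first compress a single block, then arrange the compressions in layers, and finally sum over dyadic ranges of lags.

We use the dual form of the theorem of Pajor & Tomczak-Jaegermann (1986). For any seminorm on $\mathbb R^T$ and any $k\ge1$, there is a subspace $V$ of dimension at most $k$ such that
$$\min_{v\in V}\|z-v\|\le Ck^{-1/2}\,\mathbb E\|\mathsf g\|\;|z|_2\qquad\text{for all }z, \tag{2}$$
where $\mathsf g$ is a standard Gaussian vector.

**Lemma A.1.** Let $N\ge2$, $k\le N$ and $n,T\le2N$, and let $A\in[-1,1]^{n\times T}$. There are $N^C$-Lipschitz maps $E:[-1,1]^T\to\mathbb R^k$ and $G:\mathbb R^k\to[-1,1]^T$, with $|E|\le N^C$, such that for all $z\in[-1,1]^T$,
$$|A(z-G(E(z)))|_\infty\le CT\sqrt{\ln N/k}.$$

*Proof.* Apply (2) to $\|z\|=|Az|_\infty$, for which $\mathbb E\|\mathsf g\|\le\sqrt{2T\ln(2n)}$. Put $U=AV$, $\tau=C\sqrt{\ln N/k}$ and $K=[-\tau T,\tau T]^n$. For each $z$ in the cube there is then $u^*\in U$ with $Az-u^*\in K$.

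If $\tau\ge1$, take both maps to be zero. Otherwise put $\lambda=\tau^2/(4n)\ge N^{-C}$ and define, with Euclidean distances,
$$
\begin{aligned}
E(z)&=\arg\min_{u\in U}\ \operatorname{dist}(Az-u,K)^2+\lambda|u|_2^2,\\
G(u)&=\arg\min_{z'\in[-1,1]^T}\ \operatorname{dist}(Az'-u,2K)^2+\lambda|z'|_2^2 .
\end{aligned}
$$

Since $|u^*|_\infty\le2T$, the first minimum is at most $\tau^2T^2$. Hence $Az-E(z)\in2K$ and $|E(z)|_2\le2T\sqrt n$. For $u=E(z)$, the choice $z'=z$ bounds the second minimum by $\lambda T\le\tau^2T^2$. Hence $AG(E(z))-E(z)\in3K$, and the error is at most $5\tau T$.

Both objectives are $2\lambda$-strongly convex, and their gradients are $2\|A\|_2$-Lipschitz in the parameter. So both minimizers are $(\|A\|_2/\lambda)$-Lipschitz. Orthonormal coordinates on $U$ give the required maps. ∎

**Proposition A.2.** Let $N\ge2$. Suppose that $|\rho_t(s)|\le1/N$ for $s<N$, and $\rho_t(s)=0$ for $s\ge N$. Let $k\ge1$ and $L\ge2$ satisfy $kL^D\ge N$. Then some $N^C$-regular network with $D$ stable linear layers of width $kL$ has error at most $CD\sqrt{\ln N/k}$.

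*Proof.* Layer 1 is a shift register holding the last $kL$ inputs. If $kL\ge N$, a linear readout is exact. Otherwise, by leaving layers unused, we may assume $kL^{D-1}<N\le kL^D$.

For $0\le\ell<D$, tile the positive integers by *level-$\ell$ blocks* of length $T_\ell=kL^\ell$. Each block $B$ will have a surrogate input $z_B\in[-1,1]^B$. We arrange that the surrogates of the last $L$ completed level-$\ell$ blocks can be read from layer $\ell+1$ when they are needed. At level 0 we take $z_B=x|_B$, read from the register and clipped to the cube.

Let $B$ have level $\ell\ge1$, and let $z'_B$ be the concatenated surrogates of its $L$ sub-blocks. Set $\rho_t(s)=0$ for $s<0$. Let $A_B$ have the rows $(N\rho_t(t-j))_{j\in B}$, for the fewer than $2N$ times $t$ at which such a row can be nonzero. Lemma A.1 gives maps $E_B$ and $G_B$.

Layer $\ell+1$ consists of $L$ slots of dimension $k$, used cyclically. Its matrix is $\gamma I$, where $\gamma^{LT_\ell}=\theta$ and $\theta=N^{-C'}$ for a large absolute constant $C'$. At the last step of $B$, the map $\phi_{\ell+1}$ reads $z'_B$ from layer $\ell$ and adds $E_B(z'_B)$ to the current slot. At all other times it is zero.

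The slot then holds a vector $c_B$ with $|c_B-E_B(z'_B)|\le2\theta N^C$. Define $z_B=G_B(c_B)$. Until the slot is used again, it holds $\gamma^jc_B$, where $j$ is determined by $t$ and $\gamma^j\ge\theta$. So $z_B$ remains an $N^C$-Lipschitz function of the state, as required.

For $C'$ large, $|A_B(z_B-z'_B)|_\infty\le C|B|\sqrt{\ln N/k}$. By induction on the level, for every $t$,
$$\Big|\sum_{j\in B}\rho_t(t-j)\,(z_B-x)_j\Big|\le C\ell\,\frac{|B|}N\sqrt{\frac{\ln N}k}. \tag{3}$$

At time $t$, the positive part of the window $(t-N,t]$ is covered by three disjoint kinds of pieces:

- the inputs since the last level-1 boundary;
- for $1\le\ell\le D-2$, the completed level-$\ell$ blocks since the last level-$(\ell+1)$ boundary;
- the last $L$ completed blocks of level $D-1$, or all of them if there are fewer.

The readout applies $\rho_t$ to the stored inputs and surrogates. The blocks that meet the window have total length at most $2N$, so (3) gives the claim. ∎

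**Proof of the upper bounds in Theorems 4.1 and 4.2.** Split the lags into the ranges $\{0,1\}$ (for $j=1$) and $[2^{j-1},2^j)$ (for $j\ge2$). On range $j$, with $N=2^j$, we have $|\rho_t(s)|\le4\omega N^{-\omega}/N$. We run one network from Proposition A.2 for each retained range and add the rescaled outputs. In every case below $N\le m^D$, so the result is $m^{C_0D}$-regular.

*Theorem 4.2.* Retain $J$ ranges, and use the same $k$ and $L=\lceil2^{J/D}\rceil$ for all of them. Since $\sum_{j\ge1}\omega2^{-j\omega}\le2$, the width is $JkL$ and the error is at most
$$2^{-J\omega}+CD\sqrt{J/k}.$$
For $0<\delta<\epsilon$, take $J=\lceil\omega^{-1}\log_2(1/(\epsilon-\delta))\rceil$ and $k=\lceil CD^2J/\delta^2\rceil$. This gives
$$\limsup_{\omega\to0^+}\ \omega\ln m_D\le\frac1D\ln\frac1{\epsilon-\delta},$$
and we let $\delta\to0$. With $\delta=\epsilon/2$ and $D=J$ we have $L=2$, and the width is at most $CD^4\epsilon^{-2}$.

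*Theorem 4.1.* Put $J=\lceil D\log_2m\rceil$ and $p=\lfloor m/J\rfloor$. If $p<2$, the zero network suffices, because $\mu\le3/2$. Otherwise retain the ranges with $N\le p^D$, and give each of them width $p$. The discarded tail is at most $2p^{-D\omega}$. Ranges with $N\le p$ are computed exactly by shift registers.

For $p<N\le p^D$, take $L=\lceil(2N/p)^{1/(D-1)}\rceil$ and $k=\lfloor p/L\rfloor$. If $k\ge1$, then $kL\ge p/2$, and so $kL^D\ge N$. If $k=0$, discard the range. In both cases its error is at most
$$CD\sqrt J\,N^{-\omega}\sqrt{L/p}\ \le\ CD\sqrt J\cdot N^{-\omega}(N/p)^{1/(2D-2)}p^{-1/2}.$$
The factor after the dot is monotone in $N$. It equals $p^{-\omega-1/2}$ at $N=p$, and $p^{-D\omega}$ at $N=p^D$. The total error is therefore at most $CDJ^{3/2}p^{-\mu}\le CDJ^3m^{-\mu}$. ∎

## Appendix B. Inputs That a Deep Network Cannot Distinguish

Both depth-dependent lower bounds use the same induction over layers. This appendix reduces them to a property of a single layer.

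An *update* is a map $h\mapsto a\odot h+v$ on $\mathbb R^m$, with $a\in[-1,1]^m$. The distance between two updates is the supremum distance between their coefficients $(a,v)$. A *pattern* is a vector $r=(r_0,\dots,r_{L-1})\in\{\pm1\}^L$. The parameter set $\mathbb U$ is either $\{\pm1\}$ or $[-1,1]$.

**Definition B.1.** Let $F_0(u),\dots,F_{L-1}(u)$ be updates that depend continuously on $u\in\mathbb U$. A finite list $\mathcal R$ of patterns is *$(\delta,\eta)$-hidden* from them if there are continuous maps $\sigma^r:\mathbb U\to\mathbb U^L$, one for each $r\in\mathcal R$, such that:

1. for each $r$, the update $F_0(\sigma^r_0(u))\circ\cdots\circ F_{L-1}(\sigma^r_{L-1}(u))$ varies by at most $\eta$ as $u$ ranges over $\mathbb U$;
2. $\sigma^r_i(1)=r_i$ and $\sigma^r_i(-1)=-r_i$ for all but a fraction $\delta$ of the pairs $(r,i)$.

**Proposition B.2.** Let $L\ge2$ and $N=L^D$, let $n$ be a positive multiple of $N$, and let $0<\zeta<1$. Let $\pi$ be a probability distribution on $\{0,\dots,n-1\}$ such that $\pi(s)$ depends only on $\lfloor s/N\rfloor$. Consider a network of depth $D$ and width $m$, and assume one of the following.

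**(R)** The network is $\Lambda$-regular. With $\mathbb U=\{\pm1\}$ and $Q=(n\Lambda)^{C_D}/\zeta$, the list $\mathcal R$ is $(\delta,1/Q)$-hidden from all updates with coefficients bounded by $Q$.

**(C)** All layers are linear. With $\mathbb U=[-1,1]$ and every $\eta>0$, the list $\mathcal R$ is $(\delta,\eta)$-hidden from all continuous families of translations.

Then there are $r^1,\dots,r^D\in\mathcal R$ and inputs $x^+,x^-$, vanishing after time $n$, with two properties. First,
$$|\hat H_t(x^+)-\hat H_t(x^-)|\le\zeta\qquad\text{for }n\le t<n+N.$$
Second, with the digits from (1),
$$x^\pm_{n-s}=\pm\, r^1_{s_1}\cdots r^D_{s_D} \tag{4}$$
for all $s$ outside a set of $\pi$-measure at most $D\delta$.

*Proof.*

**(1) Block summaries.** Tile $[1,n]$ by level-$\ell$ blocks of length $L^\ell$, for $0\le\ell\le D$. Let $B$ be a block of level $\ell\ge1$ ending at time $e$. Number its sub-blocks $B_0,\dots,B_{L-1}$, the most recent first.

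Attach an update $F_i$ to $B_i$ as follows. If layer $\ell$ is gated, $F_i$ is the composition of its steps over $B_i$. If it is linear, $F_i$ is translation by $\sum_{t\in B_i}W_\ell^{e-t}\phi_\ell(t,\xi^\ell_t)$. Then
$$h^\ell_e=F_0\circ\cdots\circ F_{L-1}\big(Vh^\ell_{e-|B|}\big),$$
where $V=I$ in the gated case and $V=W_\ell^{|B|}$ in the linear case. The update $F_i$ depends only on the input on $B_i$ and on the state of the layers below $\ell$ just before $B_i$.

**(2) Tolerances.** Up to time $2n$, all states and coefficients stay in compact sets. So there is a nondecreasing function $\varpi$, with $\varpi(\eta)\ge\eta$ and $\varpi(0^+)=0$, that is a modulus of continuity for each of these finitely many maps:

- from the entering lower-layer state to $F_i$, uniformly in the input on $B_i$;
- from $(F_0,\dots,F_{L-1})$ to their composition;
- from the compositions of all level-$\ell$ blocks to the states of layer $\ell$ at their ends;
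- from the state at time $n$ to the outputs at times $n\le t<n+N$ under zero further input.

Put $\eta_\ell=\varpi(3\varpi(\varpi(\eta_{\ell-1})))$, and choose $\eta_0>0$ so that $\varpi(\eta_D)\le\zeta$.

In case (R), the states and coefficients are bounded by $2n\Lambda^2$. Perturbing a layer's initial state and all its arguments $\xi^\ell_t$ by $\eta$ changes its states by at most $Cn^2\Lambda^3\eta$. We may therefore take $\varpi(\eta)=(n\Lambda)^{CD}\eta$ and $\eta_0=1/Q$.

**(3) Induction.** We assign to every block $B$ a continuous family of words $X_B:\mathbb U\to[-1,1]^B$. At level 0, let $X_B(u)=u$. An input is *$\ell$-admissible* if, on each level-$\ell$ block $B$, it equals $X_B(u_B)$ for some $u_B$. We maintain the following invariant.

> For any two $\ell$-admissible inputs, the states of layers $1,\dots,\ell$ differ by at most $\eta_\ell$ at every level-$\ell$ boundary.

Suppose this holds for $\ell-1$, and fix one $(\ell-1)$-admissible reference input. For a level-$\ell$ block $B$, let $F_i(u)$ be the update produced by the word $X_{B_i}(u)$ when the lower layers enter $B_i$ in their reference state. On any $(\ell-1)$-admissible input, the true update is within $\varpi(\eta_{\ell-1})$ of $F_i(u_{B_i})$.

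Apply Definition B.1 with tolerance $\eta_0$ in each block $B$. The sub-blocks of one block have equal $\pi$-mass, where time $n-s$ carries mass $\pi(s)$. By averaging over $\mathcal R$, there is a single pattern $r^\ell$ for which the sub-blocks violating condition 2 have total mass at most $\delta$. Using the map $\sigma^{r^\ell}$ that belongs to $B$, define
$$X_B(u)|_{B_i}=X_{B_i}\big(\sigma^{r^\ell}_i(u)\big).$$

Every $\ell$-admissible input is $(\ell-1)$-admissible. Over the $\ell$-admissible inputs, the true composition of each block varies by at most $\eta_0+2\varpi(\varpi(\eta_{\ell-1}))$. This proves the invariant for $\ell$.

**(4) Conclusion.** Let $x^\pm$ equal $X_B(\pm1)$ on every level-$D$ block. The invariant gives the bound on the outputs. Whenever condition 2 holds for $B_i$, we have $X_B(\pm1)|_{B_i}=X_{B_i}(\pm r^\ell_i)$. Unwinding the $D$ levels proves equation (4) outside a set of mass at most $D\delta$. ∎

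## Appendix C. Lower Bounds on the Approximation Rate

For regular networks, a nearly linear block length $L$ is enough. The reason is that a composition of $L$ updates has a short description, however complicated the nonlinearities are.

**Lemma C.1.** Let $0<\delta<1$, $Q\ge2$ and $L\ge C\delta^{-3}m\ln(QL)$. With $\mathbb U=\{\pm1\}$, some list of $L$ patterns is $(\delta,1/Q)$-hidden from all updates with coefficients bounded by $Q$.

*Proof.* The composition of updates $(a_i,v_i)$ has coefficients $\prod_ia_i$ and $\sum_ia_0\cdots a_{i-1}v_i$, with products taken coordinatewise. Round the coefficients of all the $F_i(\pm1)$ toward zero, to a grid of mesh $1/(8L^2Q^2)$. For $\sigma\in\{\pm1\}^L$, compose the rounded updates and round the result to the same grid. Call the outcome $P(\sigma)$.

Each of the two roundings changes the composition by at most $1/(4Q)$. Hence $P(\sigma)=P(\sigma')$ implies that the true compositions differ by at most $1/Q$. With $b=Cm\ln(QL)$, each function $P$ takes at most $e^b$ values, and at most $e^{bL}$ different functions $P$ can arise.

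Fix $P$ and let $S$ be a largest fiber, so that $S$ has density at least $e^{-b}$. For a uniformly random pattern $r$, the bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(r\in S)\,\Pr\big(d(r,S)\ge t\big)\le e^{-t^2/L},$$
where $d$ is the Hamming distance. Put $\delta'=\delta/3$. Call $r$ *bad* if $r$ or $-r$ is farther than $\delta'L$ from $S$. This has probability at most $2e^{b-\delta'^2L}\le e^{-\delta'^2L/2}$.

Draw $L$ independent patterns. More than $\delta'L$ of them are bad with probability at most $2^Le^{-\delta'^3L^2/2}<e^{-bL}$. So some list has at most $\delta'L$ bad patterns for every $P$ at once.

For a pattern that is not bad, let $\sigma^r(\pm1)$ be a point of $S$ nearest to $\pm r$. For a bad pattern, take $\sigma^r$ constant. Condition 1 holds, and condition 2 fails for at most a fraction $3\delta'=\delta$ of the pairs. ∎

**Proof of the lower bounds in Theorems 4.1 and 4.2.**

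*The exponent $D\omega$.* Fix $0<\delta\le1/(8D)$. For $L$ to be chosen, put
$$N=L^D,\qquad J=\lceil2\delta^{-1/\omega}\rceil,\qquad n=JN,\qquad \zeta=\delta/(2N).$$
The number $Q$ in Proposition B.2 satisfies $\ln Q\le C_{D,\delta}(\omega^{-1}+\ln(L\Lambda))$. Since $\Lambda\ge m$, Lemma C.1 applies with
$$L=\big\lceil C_{D,\delta}\,m\,(\omega^{-1}+\ln\Lambda)\big\rceil .$$
Let $\mathcal R$ be the resulting list. It does not depend on the network.

For $s<n$, put $w(s)=\omega((q+2)N)^{-1-\omega}$, with $q$ as in (1). Comparison with an integral gives
$$Z:=\sum_{s<n}w(s)\ge\big(2^{-\omega}-(J+2)^{-\omega}\big)N^{-\omega}\ge(1-\delta)(2N)^{-\omega}.$$

There are exactly $N$ tuples $(r^1,\dots,r^D)\in\mathcal R^D$. Number them by $0\le j<N$, and use tuple $j$ to define
$$H_{n+j}(x)=\sum_{s<n}w(s)\,r^1_{s_1}\cdots r^D_{s_D}\,x_{n-s}.$$
Set $H_t=0$ at all other times. The lag $s+j$ satisfies $s+j+1\le(q+2)N$, so $H\in\mathcal C_\omega$.

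Given any $\Lambda$-regular network, apply Proposition B.2 with $\pi=w/Z$. At the time $n+j$ that belongs to the resulting tuple,
$$H_{n+j}(x^+)-H_{n+j}(x^-)\ge2Z(1-2D\delta).$$
The network outputs differ by at most $\zeta$. On one of the two inputs, the error is therefore at least $(1-4D\delta)(2N)^{-\omega}$. Thus
$$\mathcal E_D(m,\omega,\Lambda)\ge(1-4D\delta)\big(C_{D,\delta}\,m\,(\omega^{-1}+\ln\Lambda)\big)^{-D\omega}. \tag{5}$$

For Theorem 4.2, put $m=m_D(\omega,\epsilon)$ and $\Lambda=m^{C_0D}$ in (5). By Appendix A, $\ln m=O(1/\omega)$, so $\omega\ln(\omega^{-1}+\ln\Lambda)\to0$. Hence
$$\liminf_{\omega\to0^+}\ \omega\ln m_D\ge\frac1D\ln\frac{1-4D\delta}\epsilon .$$
Letting $\delta\to0$ completes the proof of Theorem 4.2.

*The exponent $\omega+1/2$.* Put $d=Dm$, and let $N\in[2d,4d)$ be a power of two. Let $R_0,\dots,R_{N-1}$ be the rows of a Hadamard matrix of order $N$. Define
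$$H_{N+j}(x)=\omega(2N)^{-1-\omega}\,\langle R_j,(x_1,\dots,x_N)\rangle,\qquad0\le j<N,$$
and $H_t=0$ otherwise. Then $H\in\mathcal C_\omega$.

The full state at time $N$ is a continuous map from $[-1,1]^N$ to $\mathbb R^d$. The $d$-skeleton of the cube is $(d-1)$-connected and invariant under $x\mapsto-x$. It therefore receives a continuous odd map from $S^d$ (Matoušek, 2003, §5.3). By the Borsuk–Ulam theorem, some $x$ in this skeleton produces the same state as $-x$.

Continue both inputs by zeros. At least $N-d\ge N/2$ coordinates of $x$ are $\pm1$, so
$$\max_j|\langle R_j,x\rangle|\ge|x|_2\ge\sqrt{N/2}.$$
The error is thus at least $c\,\omega(Dm)^{-\omega-1/2}$. Together with (5), this proves Theorem 4.1. ∎

## Appendix D. Separation of Consecutive Depths

### D.1 Paths along which a sum of curves is nearly constant

The next lemma takes the place of Lemma C.1 when only continuity is known. Most curves are traversed from one end to the other, in the directions prescribed by a pattern. A few are set aside to cancel the resulting motion.

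**Lemma D.1.** Let $0<\delta<1/4$ and $\beta\ge1$. Suppose that a uniformly random $r\in\mathcal R$ satisfies $\mathbb E\langle r,v\rangle^2\le\beta|v|_2^2$ for all $v\in\mathbb R^L$, and that $L\ge100\beta m^2\delta^{-4}$. Then, for every $\eta>0$, the list $\mathcal R$ is $(4\delta,\eta)$-hidden from the translations by any continuous curves $\Phi_0,\dots,\Phi_{L-1}:[-1,1]\to\mathbb R^m$.

We use two classical results.

- *Steinitz's lemma* (Grinberg & Sevast'yanov, 1980). Vectors in $\mathbb R^m$ of norm at most 1 that sum to zero can be ordered so that all partial sums have norm at most $m$.
- *Browder's theorem* (1960). Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$, and let $G:[-1,1]\times\mathbb B\to\mathbb B$ be continuous. Then $\{(u,z):G(u,z)=z\}$ has a connected subset that meets both $u=-1$ and $u=1$.

*Proof.* All norms are Euclidean. Set
$$\alpha=\frac{\delta^3}{100\beta m},\qquad \kappa=\frac\delta{2\sqrt\alpha}=5\sqrt{\beta m/\delta}.$$
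Then $m\sqrt\alpha\le\kappa/50$. Fix $\lambda>0$ with $\kappa\sqrt\lambda<\eta/2$.

**(1) Normalization.** A *chord* of a set is a difference of two of its points. For $p\in[-1,1]^L$, let $\mathcal P_i(p)$ be the convex hull of the matrices $cc^\top$, where $c$ ranges over the chords of $\Phi_i([-1,p_i])$. Let $M(p)$ maximize the determinant over $\lambda I+\sum_i\mathcal P_i(p)$.

This set is compact and convex, and it varies continuously with $p$. Since $\ln\det$ is strictly concave, $M(p)$ is unique and continuous in $p$. The diameter $d_i(p)$ of $M(p)^{-1/2}\Phi_i([-1,p_i])$ is therefore continuous as well.

Write $M=\lambda I+\sum_iP_i$ with $P_i\in\mathcal P_i$. First-order optimality gives
$$\operatorname{tr}(M^{-1}P_i)=\max_c\,c^\top M^{-1}c=d_i^2,\qquad\text{and hence}\qquad\sum_id_i^2\le m .$$

By Brouwer's theorem, the map $p\mapsto(p_i+\alpha-d_i(p)^2)_i$, clipped to $[-1,1]^L$, has a fixed point. At this point no $p_i$ equals $-1$, since then $d_i=0$ and the coordinate would move. So $d_i^2\le\alpha$ for all $i$, with equality whenever $p_i<1$. Call the indices with $p_i<1$ *shortened*. There are at most $m/\alpha\le\delta L$ of them.

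Replace every $\Phi_i$ by $M^{-1/2}\Phi_i$, and transform the $P_i$ accordingly. With $P_*=\lambda M^{-1}$, we now have $\sum_iP_i+P_*=I$.

**(2) Choice of the compensating curves.** Independently for each $i$, put $i$ in a set $S$ with probability $\delta$, and draw a chord $c_i$ of $\Phi_i([-1,p_i])$ with $\mathbb E\,c_ic_i^\top=P_i$. Then
$$\mathbb E\Big\|\sum_{i\in S}c_ic_i^\top-\delta\sum_iP_i\Big\|_F^2\le\delta\sum_id_i^4\le\delta\alpha m\le\frac{\delta^2}{100}.$$
By Markov's inequality, some outcome has both $|S|\le2\delta L$ and $\sum_{i\in S}c_ic_i^\top+\delta P_*\succeq(\delta/2)I$. Since $|c_i|\le\sqrt\alpha$, every unit vector $z$ then satisfies
$$\frac12\sum_{i\in S}|\langle z,c_i\rangle|+\kappa\langle z,P_*z\rangle\ge\frac\kappa2 . \tag{6}$$

**(3) Steering the compensating curves.** Choose generic numbers $\theta_i$, $i\in S$, with $\sum_i|\theta_i|\le\sqrt\alpha/2$, so that no $m+1$ of the equations $\langle z,c_i\rangle=\theta_i$ have a common solution. By compactness, there is $\nu>0$ such that each $z\in\mathbb B$ satisfies $|\langle z,c_i\rangle-\theta_i|<\nu$ for at most $m$ indices.

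Write $c_i=\Phi_i(u_i^+)-\Phi_i(u_i^-)$ with $u_i^\pm\in[-1,p_i]$. Let $u_i(z)=u_i^\pm$ when $\pm(\langle z,c_i\rangle-\theta_i)\ge\nu$, and interpolate linearly in between. Define
$$\Psi(z)=\sum_{i\in S}\Big(\Phi_i(u_i(z))-\frac{\Phi_i(u_i^+)+\Phi_i(u_i^-)}2\Big).$$

Let $|z|=1$. A term outside its interpolation zone has inner product with $z$ at least $\frac12|\langle z,c_i\rangle|-|\theta_i|$. Each of the at most $m$ other terms has inner product at least $-\sqrt\alpha\ge\frac12|\langle z,c_i\rangle|-\frac32\sqrt\alpha$. By (6),
$$\langle z,\Psi(z)+\kappa P_*z\rangle\ge\frac\kappa2-2m\sqrt\alpha\ge0.46\,\kappa. \tag{7}$$

**(4) Moving the other curves.** Let $T$ be the set of indices that are neither shortened nor in $S$, so that $|T|\ge(1-3\delta)L$. For $i\in T$, put $v_i=(\Phi_i(1)-\Phi_i(-1))/2$, and let $\Sigma_r=\sum_{i\in T}r_iv_i$.

The hypothesis on $\mathcal R$, applied to each coordinate, gives $\mathbb E|\Sigma_r|^2\le\beta\sum_i|v_i|^2\le\beta m/4$. So $|\Sigma_r|\le\kappa/10$ for all but a fraction $\delta$ of the patterns. For the exceptional patterns, take $\sigma^r$ constant. Now fix one of the others.

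The vectors $r_iv_i-\Sigma_r/|T|$, $i\in T$, have norm at most $\sqrt\alpha$ and sum to zero. Order them by Steinitz's lemma. As $u$ runs from $-1$ to $1$, move the parameters of the curves in $T$ from $-r_i$ to $r_i$, one at a time, in this order. Call these parameters $\tau_i(u)$, and put
$$b(u)=\sum_{i\in T}\Big(\Phi_i(\tau_i(u))-\frac{\Phi_i(1)+\Phi_i(-1)}2\Big).$$
After $j$ complete moves, $b$ is within $2m\sqrt\alpha$ of $(2j/|T|-1)\Sigma_r$. A move in progress adds at most $\sqrt\alpha$. Hence
$$|b(u)|\le\frac\kappa{10}+3m\sqrt\alpha\le0.16\,\kappa. \tag{8}$$

**(5) Continuation.** Let $Y(u,z)=b(u)+\Psi(z)+\kappa P_*z$. By (7) and (8), $\langle z,Y(u,z)\rangle>0$ whenever $|z|=1$.

Apply Browder's theorem to the projection of $z-Y(u,z)$ onto $\mathbb B$. A fixed point on the boundary would have $\langle z,Y\rangle\le0$, so all fixed points are zeros of $Y$. We obtain a connected set of zeros that joins $u=-1$ to $u=1$.

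Since $M\succeq\lambda I$, at each zero
$$\big|M^{1/2}(b(u)+\Psi(z))\big|=\kappa\lambda\,|M^{-1/2}z|\le\kappa\sqrt\lambda<\eta/2 .$$
The subset of $[-1,1]\times\mathbb B$ on which the left side is less than $\eta/2$ is relatively open, so its components are path-connected. It therefore contains a path from $u=-1$ to $u=1$.

Along this path, use the parameters $\tau_i(u)$ for $i\in T$, the parameters $u_i(z)$ for $i\in S$, and constants for the remaining indices. This defines $\sigma^r$. The sum of the original curves equals a constant plus $M^{1/2}(b+\Psi)$, so it varies by less than $\eta$. Condition 2 holds for every $i\in T$. In total, it fails for at most a fraction $\delta+3\delta$ of the pairs. ∎

### D.2 The lower bound at depth $D$

**Proposition D.2.** Let $w(s)\ge0$ be summable and nonincreasing, and suppose it depends only on $\lfloor s/N\rfloor$. Let $\rho(s)=w(s)f(s_1)\cdots f(s_D)$. On the time-homogeneous target with this kernel, every network with $D$ linear layers and width $m\le c_D\sqrt{L/\ln L}$ has error at least $\frac12\sum_sw(s)$.

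*Proof.* We may assume $w\neq0$. Put $\delta=1/(100D)$ and extend $f$ periodically. Let $\mathcal R$ consist of the shifts $(f(i+\tau))_{0\le i<L}$ with $0\le\tau\le\delta L$.

By (F1), the circulant matrix of all $L$ shifts has squared operator norm at most $CL\ln L$. The moment condition of Lemma D.1 therefore holds with $\beta=C\delta^{-1}\ln L$. Its condition on $L$ holds if $c_D$ is small.

Choose a multiple $n$ of $N$ with $Z:=\sum_{s<n}w(s)\ge\frac34\sum_sw(s)$. Apply case (C) of Proposition B.2, with $\pi=w/Z$ and with $4\delta$ in place of $\delta$. It gives shifts $\tau_1,\dots,\tau_D$ and inputs $x^\pm$. Put $j=\sum_\ell\tau_\ell L^{\ell-1}<N$.

The addition $s+j$ produces a carry in base $L$ only on a set of $\pi$-measure at most $D\delta$. Without a carry, $\rho(s+j)=w(s)\prod_\ell f(s_\ell+\tau_\ell)$. By (4), it follows that
$$\rho(s+j)\,(x^+_{n-s}-x^-_{n-s})=2w(s)$$
outside a set of measure at most $5D\delta=1/20$. On that set, the left side is at least $-2w(s)$, because $w$ is nonincreasing.

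Hence $H_{n+j}(x^+)-H_{n+j}(x^-)\ge1.8Z$, and the error is at least $0.9Z-\zeta/2$. Since $\zeta$ is arbitrary, the claim follows. ∎

Taking $w(s)=1/N$ for $s<N$, and $w(s)=0$ otherwise, proves Theorem 5.1(a).

**Proof of Corollary 5.2.** Choose a power of two $L\le C_Dm^2\ln(2m)$ for which Proposition D.2 applies. Take $w(s)=\omega((q+1)N)^{-1-\omega}$, with $q$ as in (1). The target lies in $\mathcal C_\omega$, and $\sum_sw(s)\ge N^{-\omega}$. This proves the first claim.

For continuous time, let $\psi$ be smooth, with integral one and compact support in $(0,1)$. Use the kernel $\sum_s\rho(s)\psi(t-s)$, which has the stated derivative bounds. Let $\varphi:\mathbb R\to[0,1]$ be continuous, supported in $[0,1]$, and equal to one on the support of $\psi$.

On inputs $\sum_kx_k\varphi(k-t)$, the target at integer times equals the discrete target. The state of $\dot h=Wh+Ux$ at integer times obeys
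$$h_k=e^Wh_{k-1}+\Big(\int_0^1e^{Ws}U\varphi(s)\,ds\Big)x_k,$$
which is one linear layer. The inputs $x^\pm$ have finite support, so they give continuous inputs that vanish at infinity. The discrete bound therefore applies. ∎

### D.3 The upper bound at depth $D+1$

**Proof of Theorem 5.1(b).** Define $y^0=x$ and
$$y^{\ell+1}_t=\frac1L\sum_{i<L}f(i)\,y^\ell_{t-iL^\ell}.$$
Then $|y^\ell_t|\le1$ and $y^D_t=H_t(x)$.

Put $\eta=4^{-D}\epsilon$. By (F2), there is a divisor $k\le C\eta^{-4}\ln L$ of $L$ such that different pieces of length $k$ have inner product at most $k\eta^2/2$ in absolute value. If $L$ is small, take $k=L$, so that there is only one piece.

We prove by induction that a linear function of the state of layer $\ell+1$ gives the window $(y^\ell_{t-jL^\ell})_{0\le j<k}$ with error at most $e_\ell=4^\ell\eta$. For $\ell=0$, use a shift register. The case $\ell=D$, $j=0$ is the theorem. For the inductive step, write $T=L^\ell$ and $R=kLT$.

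**(1) Thresholding.** For $a\in\{0,k,\dots,L-k\}$, put
$$c_t(a)=\frac1k\sum_{j<k}f(a+j)\,y^\ell_{t-jT},\qquad\text{so that}\qquad y^{\ell+1}_t=\frac kL\sum_ac_{t-aT}(a). \tag{9}$$
Layer $\ell+1$ provides a linear estimate $\hat c_t(a)$ of $c_t(a)$, with error at most $e_\ell$. Set
$$\nu_t(a)=\operatorname{ReLU}(\hat c_t(a)-2e_\ell)-\operatorname{ReLU}(-\hat c_t(a)-2e_\ell).$$
Then $|\nu_t(a)-c_t(a)|\le3e_\ell$ and $|\nu_t(a)|\le1$. Moreover, $\nu_t(a)\ne0$ implies $|c_t(a)|>\eta$.

**(2) Sparsity.** Suppose that, at some time $t$, there are $p\ge1$ values of $a$ with $|c_t(a)|>\eta$. Add the corresponding pieces of $f$ with suitable signs and apply the Cauchy–Schwarz inequality. This gives $p^2\eta^2\le p+p^2\eta^2/2$, so $p\le2\eta^{-2}$. At such a time, $|y^\ell_{t-jT}|>\eta$ for some $j<k$.

The signal $y^\ell$ is the convolution of $x$ with a kernel supported in $[0,T)$. By (F1), the squared frequency response of this kernel is at most $\Gamma/T$, where $\Gamma=(C\ln L)^D$. On any interval of length $R$, the sum of $|y^\ell_t|^2$ is therefore at most $\Gamma(R/T+1)\le2\Gamma kL$.

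It follows that any interval of length $R$ contains at most
$$2\eta^{-2}\cdot k\cdot2\Gamma kL\,\eta^{-2}=4\Gamma k^2L\,\eta^{-4} \tag{10}$$
pairs $(t,a)$ with $\nu_t(a)\ne0$.

**(3) Delaying a sparse signal.** For every $n$, there are frequencies $\theta_1,\dots,\theta_n$ such that
$$\Big|\frac1n\sum_{p=1}^n\cos(\theta_pd)\Big|\le\sqrt{\frac{8\ln(|d|+1)}n}\qquad\text{for all integers }d\ne0 .$$
Indeed, for independent uniform frequencies, Hoeffding's inequality bounds the probability of failure by $2\sum_{d\ge1}(d+1)^{-4}<1$.

Put $\lambda_p=e^{-1/R+i\theta_p}$ and $K(d)=n^{-1}\operatorname{Re}\sum_p\lambda_p^d$, so that $K(0)=1$. Layer $\ell+2$ has $n$ complex states, that is, $2n$ real states:
$$h_{t,p}=\lambda_ph_{t-1,p}+\sum_a\lambda_p^{-aT}\nu_t(a).$$
For $0\le j<k$, consider the linear readout
$$\frac k{Ln}\operatorname{Re}\sum_p\lambda_p^{-jLT}h_{t,p}=\frac kL\sum_{s\ge0}\sum_aK\big(s-(jL+a)T\big)\,\nu_{t-s}(a).$$

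By (9), the terms with $s=(jL+a)T$ add up to $y^{\ell+1}_{t-jLT}$ with error at most $3e_\ell$. For the other terms, note that $0\le(jL+a)T<R$, and split the lags $s$ into the intervals $[qR,(q+1)R)$. By (10), these terms contribute at most
$$\frac kL\cdot4\Gamma k^2L\,\eta^{-4}\sum_{q\ge0}e^{1-q}\sqrt{\frac{8\ln((q+1)R)}n}\ \le\ C\,\Gamma k^3\eta^{-4}\sqrt{\frac{\ln R}n}.$$

This is at most $\eta$ for $n=\lceil C\,\Gamma^2k^6\eta^{-10}\ln R\rceil$. The total error is then at most $4e_\ell=e_{\ell+1}$, which completes the induction. Since $R\le L^{D+1}$, every layer has width at most $C_D\,\epsilon^{-34}(\ln L)^{2D+7}$. ∎
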